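# A Short Proof of the Sanitization Guarantee for Backdoor Policies in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bharti, Zhang, Singla and Zhu that projecting observed states onto an estimated safe subspace defends a backdoor policy against subspace triggers. One coupling bounds the loss in value by the error of the estimated projection. Comparing the variances of two vectors, and then applying Jensen's inequality, bounds that error. The proof invokes no performance difference lemma, matrix perturbation theorem or concentration theorem. It gives the full theorem with an explicit constant, half the approximation error, and a sample size smaller by a factor of the dimension of the safe subspace.

## 1 Motivation

A policy obtained from an untrusted party may behave well in testing and then fail when an adversary adds a trigger to its observations. Bharti et al. [1] proposed a defense that needs no retraining. The user estimates the leading principal subspace of the clean states and projects each observation onto it. Their main theorem bounds the value that the resulting policy loses under attack.

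Their proof has several layers. It splits the loss into three terms and applies the performance difference lemma twice, once with history-dependent $Q$-functions. It then controls the estimated subspace with two imported results, a Davis–Kahan theorem [10] and a covariance concentration theorem [8]. The latter rests in turn on a covering argument and Bernstein's inequality.

This note makes three contributions.

1. We compare the clean agent and the attacked agent directly, with no intermediate policies or $Q$-functions.
2. We bound the subspace error from first principles, using one pair of singular vectors and the inequalities of Jensen and Markov.
3. We obtain a stronger bound, valid for every sample size.

The whole argument consists of the proof in Section 4 and the two short lemmas in the Appendix.

## 2 Related Work

The model, the algorithm and the guarantee are due to [1]. Uddin et al. [7] apply the defense to radio access networks and quote the guarantee from [1]. We know of no other proof of it.

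Coupling two policies is a known alternative to the performance difference lemma, used for example by Schulman et al. [6]. Charging the loss to the first wrong action is standard in imitation learning [5]. The observation needed here is that, up to the first disagreement, the current state belongs to both trajectories. A single estimate can therefore use the covariance of the clean trajectory together with the norm bound on the attacked one.

Lemma 1 is, up to a constant, a known variant of the Davis–Kahan theorem [2]. Duchi et al. [3, Theorem 2.1] derive it from that theorem and Weyl's inequality. Our proof is closer to the variational argument of Vu and Lei [9, Lemma 4.2 and Corollary 4.1], which compares traces over whole subspaces and gives a Frobenius norm bound. We compare just one pair of the classical principal vectors.

The averaging over two small balls in Lemma 2 is due to Zhivotovskiy [11, Proposition 2], who uses it within Catoni's PAC-Bayesian method. We replace the entropy duality in that argument by the fact that a nonnegative integral grows with its domain. Liu, Power and Chen [4] also average moment generating functions to avoid coverings. Our scalar estimate is the usual one for sub-exponential variables.

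Substituting [3] into the proof of [1] would also save the dimension factor, but would keep all the layers of that proof. Our main contribution is the shorter argument.

## 3 A Formal Description of the Attack

We use the setting of [1]. An MDP has state space $\mathbb R^D$, a discrete action space, rewards $R(s,a)\in[0,1]$, initial distribution $\mu$ and discount factor $\gamma\in[0,1)$. The expected discounted return of a policy $\pi$ is $V^\pi$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. All maps are assumed measurable.

Fix an optimal policy $\pi^*$, with value $V^*$ and discounted occupancy
$$\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t).$$
Let $\Sigma=\mathbb E_{s\sim\rho}[ss^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Fix $1\le d<D$ with $\delta_*=\lambda_d-\lambda_{d+1}>0$. The *safe subspace* $E$ is spanned by the top $d$ eigenvectors of $\Sigma$, and $\Pi$ is the orthogonal projection onto $E$.

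**Assumption 1.** The distribution $\rho$ is $K$-sub-Gaussian, as defined in the appendix of [1]. That is, for $s\sim\rho$ and every $v\in\mathbb R^D$,
$$\|\langle s,v\rangle\|_{\psi_2}\le K\|\langle s,v\rangle\|_{L^2},\qquad\text{where }\ \|Y\|_{\psi_2}=\inf\{r>0:\mathbb E e^{Y^2/r^2}\le2\}.$$

Writing $\kappa=K^2\|\Sigma\|$, we use this only in the form
$$\mathbb E_{s\sim\rho}\,e^{\langle s,v\rangle^2/\kappa}\le2\qquad\text{for }\|v\|\le1.\tag{1}$$

**Backdoor policy.** The attacker supplies a policy $\pi^\dagger$ that agrees with $\pi^*$ on the support of $\rho$. At every time of positive discount weight, $\pi^*$ is almost surely in this support. Hence, without triggers, $\pi^\dagger$ also has occupancy $\rho$ and value $V^*$.

**Assumption 2.** For all $s,s'\in\mathbb R^D$, $\ \|\pi^\dagger(s)-\pi^\dagger(s')\|_1\le L\|s-s'\|$.

**Trigger function.** Under attack, an agent in state $s_t$ observes $s_t+f(s_{0:t})$, where $f$ may depend on the whole state history. The agent chooses its action from this observation, while rewards and transitions use the true state. We write $V^{\pi\circ f}$ for the resulting value of a policy $\pi$.

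**Assumption 3.** The function $f$ takes values in $E^\perp$. For every policy run under attack and every $t\ge0$, $\ \mathbb E\|s_t+f(s_{0:t})\|\le B$.

## 4 The Sanitization Algorithm and Its Guarantee

**Algorithm 1** (Bharti et al. [1]).

1. Draw independent clean states $X_1,\dots,X_n\sim\rho$ and form $\Sigma_n=\frac1n\sum_jX_jX_j^\top$.
2. Let $E_n$ be the span of the top $d$ eigenvectors of $\Sigma_n$, breaking ties arbitrarily. Let $\Pi_n$ be the orthogonal projection onto $E_n$.
3. Deploy the policy $\pi^\dagger_{E_n}(s)=\pi^\dagger(\Pi_ns)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the clean sample,*
$$V^*-V^{\pi^\dagger_{E_n}\circ f}\le\underbrace{\frac{L}{2(1-\gamma)^2}\sqrt{\sum_{i>d}\lambda_i}}_{\text{approximation error}}+\underbrace{\frac{16BLK^2\|\Sigma\|}{\delta_*(1-\gamma)^2}\sqrt{\frac{\log(4^D/\delta)}{n}}}_{\text{estimation error}}.\tag{2}$$
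*In particular, if $\epsilon>0$ and*
$$n\ge\frac{355\,d\,B^2L^2K^4\|\Sigma\|^2}{\delta_*^2(1-\gamma)^4\epsilon^2}\Big(D+\log\frac2\delta\Big),\tag{3}$$
*then, with probability at least $1-\delta$,*
$$V^*-V^{\pi^\dagger_{E_n}\circ f}\le\frac{L}{(1-\gamma)^2}\sqrt{\sum_{i>d}\lambda_i}+\epsilon.$$

Three remarks relate this statement to the original.

- The second assertion is the main theorem of [1], with $C=355$. It remains true when the factor $d$ is deleted from (3).
- The good event does not depend on $f$. The bound therefore holds even if the adversary chooses a trigger function satisfying Assumption 3 after seeing the sample.
- In [1], $\rho$ is also assumed to have mean zero and bounded support along $E^\perp$. Neither condition is needed.

**Proof.** Fix the sample and put $\eta=\|\Pi-\Pi_n\|$. We run two agents together. The clean agent has states $s_t$ and acts by $\pi^\dagger(s_t)$. The attacked agent has states $s_t'$, observes $o_t=s_t'+f(s'_{0:t})$, and acts by $\pi^\dagger(\Pi_no_t)$.

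Start both agents at the same state, drawn from $\mu$. Until their actions first differ, couple them as follows. If their action distributions are $p$ and $q$, let both take action $a$ with probability $\min\{p(a),q(a)\}$, and then give them the same next state. With the remaining probability $\frac12\|p-q\|_1$ they take different actions, drawn from the leftover masses, and evolve independently from then on. Each trajectory has its correct law.

Let $\tau\in\{0,1,\dots,\infty\}$ be the first time the actions differ. Rewards agree before time $\tau$ and lie in $[0,1]$, so
$$V^*-V^{\pi^\dagger_{E_n}\circ f}\le\sum_{t\ge0}\frac{\gamma^t}{1-\gamma}\,\mathbb P(\tau=t).\tag{4}$$

On the event $\{\tau\ge t\}$ we have $s_t'=s_t$. The trigger lies in $E^\perp$, so $\Pi o_t=\Pi s_t$ and
$$s_t-\Pi_no_t=(I-\Pi)s_t+(\Pi-\Pi_n)o_t.$$
Apply Assumption 2, drop the indicator, and use $\mathbb E\|o_t\|\le B$:
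$$\mathbb P(\tau=t)=\tfrac12\,\mathbb E\Big[\mathbf 1_{\{\tau\ge t\}}\big\|\pi^\dagger(s_t)-\pi^\dagger(\Pi_no_t)\big\|_1\Big]\le\frac L2\Big(\mathbb E\|(I-\Pi)s_t\|+B\eta\Big).$$
By the definition of $\rho$ and Jensen's inequality,
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\|(I-\Pi)s_t\|=\mathbb E_{s\sim\rho}\|(I-\Pi)s\|\le\sqrt{\operatorname{tr}\big((I-\Pi)\Sigma\big)}=\sqrt{\sum_{i>d}\lambda_i}.$$
Substituting into (4) gives
$$V^*-V^{\pi^\dagger_{E_n}\circ f}\le\frac{L}{2(1-\gamma)^2}\Bigg(\sqrt{\sum_{i>d}\lambda_i}+B\eta\Bigg).$$

Lemma 2, proved in the Appendix, gives $\eta\le(32\kappa/\delta_*)\sqrt{\log(4^D/\delta)/n}$ with probability at least $1-\delta$. This proves (2). Since $16^2\log4<355$, condition (3) makes the estimation error at most $\epsilon$, with or without the factor $d$. $\square$

## 5 Conclusion

The guarantee of [1] follows from one coupling of trajectories, one comparison of two vectors, and one average over directions. The algorithm is unchanged, and so are its main limitations: the defender needs clean samples and the value of $d$, and triggers must lie in $E^\perp$.

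## Appendix

Write $\Delta=\Sigma_n-\Sigma$ and $\eta=\|\Pi-\Pi_n\|$. If $E_n$ is far from $E$, the sample misjudges which of two directions has the larger variance. Lemma 1 quantifies this error, and Lemma 2 shows that it is unlikely to be large.

**Lemma 1** (Two directions witness the error). *For every sample there are vectors $v_*,w_*$ in the unit ball with $v_*^\top\Delta w_*\ge\delta_*\eta/4$.*

**Proof.** The maps $\Pi_n:E\to E_n$ and $\Pi:E_n\to E$ are adjoint, and the two spaces have equal dimension. The maps therefore have the same smallest singular value $c\in[0,1]$, and there are unit vectors $x\in E$ and $y\in E_n$ with
$$\Pi_nx=cy,\qquad\Pi y=cx.$$
Put $\sigma=\sqrt{1-c^2}$. By Pythagoras, each unit vector of either space is within distance $\sigma$ of the other space. Hence
$$\eta=\|(I-\Pi_n)\Pi-\Pi_n(I-\Pi)\|\le\|(I-\Pi_n)\Pi\|+\|(I-\Pi)\Pi_n\|\le2\sigma.$$

Write $y=cx+z$, where $z\in E^\perp$ and $\|z\|=\sigma$. Since $\Sigma$ preserves $E$, we have $z^\top\Sigma x=0$, and so
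$$x^\top\Sigma x-y^\top\Sigma y=\sigma^2x^\top\Sigma x-z^\top\Sigma z\ge\sigma^2(\lambda_d-\lambda_{d+1})=\sigma^2\delta_*.$$
The same computation for $\Sigma_n$, whose gap is nonnegative, gives $y^\top\Sigma_ny-x^\top\Sigma_nx\ge0$. Adding the two inequalities,
$$(y-x)^\top\Delta\,(y+x)=y^\top\Delta y-x^\top\Delta x\ge\sigma^2\delta_*.$$

Since $\langle x,y\rangle=c$, we have $\|y-x\|\,\|y+x\|=2\sigma$. If $\sigma>0$, normalizing $y-x$ and $y+x$ gives unit vectors with $v_*^\top\Delta w_*\ge\sigma\delta_*/2\ge\delta_*\eta/4$. If $\sigma=0$, take $v_*=w_*=0$. $\square$

**Lemma 2** (Error of the estimated projection). *Let $\alpha=\sqrt{\log(4^D/\delta)/n}$. With probability at least $1-\delta$, $\ \eta\le32\kappa\alpha/\delta_*$.*

**Proof.** Applying (1) to a top unit eigenvector of $\Sigma$ gives $1+\lambda_1/\kappa\le2$, so $\kappa\ge\lambda_1\ge\delta_*$. As $\eta\le2$, the claim is trivial for $\alpha>1$. Assume $\alpha\le1$ and set
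$$F(v,w)=\exp\big(n\alpha\,v^\top\Delta w/\kappa\big).$$

*A fixed pair of directions.* For $v,w$ in the unit ball, let $Z=\langle X_1,v\rangle\langle X_1,w\rangle/\kappa$. From $|ab|\le(a^2+b^2)/2$, convexity and (1), we get $\mathbb Ee^{|Z|}\le2$. Comparing power series term by term gives $e^{\alpha Z}\le1+\alpha Z+\alpha^2(e^{|Z|}-1)$. Therefore
$$\mathbb Ee^{\alpha Z}\le1+\alpha\mathbb EZ+\alpha^2\le e^{\alpha\mathbb EZ+\alpha^2}.$$
Since $F(v,w)$ is a product of $n$ independent copies of $e^{\alpha(Z-\mathbb EZ)}$, it follows that $\mathbb EF(v,w)\le e^{n\alpha^2}$.

*Averaging over directions.* Let $\xi,\zeta$ be uniform on the unit ball, independent of each other and of the sample, and put $W=\mathbb E_{\xi,\zeta}F(\xi,\zeta)$. Then $\mathbb EW\le e^{n\alpha^2}$. By Markov's inequality, $W\le e^{n\alpha^2}/\delta$ with probability at least $1-\delta$.

Fix a sample for which this holds, and take $v_*,w_*$ from Lemma 1. The vectors $(v_*+\xi)/2$ and $(w_*+\zeta)/2$ are independent, with means $v_*/2$ and $w_*/2$. Each is uniform on a ball of radius $1/2$ inside the unit ball, so its density is at most $2^D$ times that of $\xi$. Lemma 1 and Jensen's inequality now give
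$$\exp\Big(\frac{n\alpha\,\delta_*\eta}{16\kappa}\Big)\le F\Big(\frac{v_*}2,\frac{w_*}2\Big)\le\mathbb E_{\xi,\zeta}\,F\Big(\frac{v_*+\xi}2,\frac{w_*+\zeta}2\Big)\le4^DW\le\frac{4^D}{\delta}e^{n\alpha^2}=e^{2n\alpha^2}.$$
Taking logarithms proves the lemma. $\square$
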